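\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bdf}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Deflation Can Take Doubly Exponentially Many Steps at Nonisolated Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
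\maketitle

\begin{abstract}
Deflation expands a singular system until a given zero becomes semiregular, so that a rank-$r$ Newton's iteration converges quadratically. At an isolated zero of a polynomial system of degree $d$ in $n$ variables it takes fewer than $d^n$ steps. We prove that, for $d\ge2$ and $n\ge200$, it can take at least $d^{2^{\lfloor n/200\rfloor}}$ steps at a nonisolated zero, even if the zero set is a manifold on which the Jacobian has constant rank. This holds for determinantal (isosingular) deflation and, with probability one, for depth-deflation. We prove the upper bound $d^{5^n}$ for determinantal deflation and for depth-deflation whose random matrices act on the original variables only. In particular, the Thom--Boardman symbol of a polynomial mapping stabilizes after $d^{2^{\Theta(n)}}$ terms in the worst case. Deciding whether deflation ends at a regular isolated zero is NEXP-hard, already for quadratic systems. We also settle Zeng's deflation conjecture. Depth-deflation terminates with probability one at every zero, and it preserves the dimension at almost every point of a branch, but it can lower the dimension under the hypotheses of the conjecture.
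\end{abstract}

\section{Introduction}

Deflation is the standard remedy when Newton's iteration fails at a singular solution. At an isolated solution the multiplicity limits the number of deflation steps. A nonisolated solution has no finite multiplicity, and we show that the number of steps is then of a different order of magnitude.

Let $\bdf$ be a holomorphic mapping in $n$ variables with Jacobian $J$, and let $\bx_*$ be a zero at which $J$ has rank $r$ and nullity $\kappa=n-r$. Following Zeng \cite{Zeng}, the zero is {\em $k$-dimensional} if the zero set is a $k$-dimensional manifold near it, and {\em semiregular} if it is $\kappa$-dimensional. Zeng proves that the rank-$r$ Newton's iteration converges quadratically near a semiregular zero. For the remaining zeros he proposes the {\em depth-deflation} of \cite{DLZ}, which replaces $\bdf$ with
\begin{equation}\label{depth}
(\bx,\by)~\longmapsto~\big(\bdf(\bx),~J(\bx)\,\by,~R\,\by-\be\big)
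\end{equation}
for a random $\kappa\times n$ matrix $R$ and a vector $\be\ne\bo$, and repeats this step on the expanded system. The {\em determinantal deflation} of Hauenstein and Wampler \cite{HW} instead appends all minors of $J$ of order $r+1$. We call the number of steps needed to reach a semiregular zero the {\em length} of the process, and the nullity at that zero the {\em terminal nullity}.

In \cite[\S9]{Zeng}, Zeng asks whether depth-deflation terminates at nonisolated zeros and how its length can be bounded. He conjectures that it ends at a $k$-dimensional semiregular zero whenever
\begin{equation}\tag{H}
\mbox{$\bx_*$ is $k$-dimensional and $J$ has constant rank on the zeros near $\bx_*$.}
\end{equation}

In this paper we determine the order of the length. Let $\Lambda(n,d)$ be the largest length of determinantal deflation over all zeros of all polynomial systems of degree at most $d$ in $n$ variables. We prove (Theorems~\ref{t:low} and~\ref{t:up})
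\begin{equation}\label{main}
d^{\,2^{\lfloor n/200\rfloor}}~\le~\Lambda(n,d)~\le~d^{\,5^n}
\qquad\mbox{for } d\ge2,~n\ge200 .
\end{equation}
The systems giving the lower bound satisfy (H). With probability one, depth-deflation takes just as long on them, so its final system has triply exponentially many variables. The upper bound also holds for depth-deflation if the random matrices act on the original variables only. For unrestricted random matrices we prove termination and the lower bound, but no general upper bound.

The successive nullities of determinantal deflation form the Thom--Boardman symbol of $\bdf$ at $\bx_*$ \cite{Boardman,Mather}. Hence (\ref{main}) also says how long that symbol can take to become constant.

No other method can predict the outcome efficiently. Deciding whether the terminal nullity is zero, that is, whether $\bx_*$ is an isosingular point in the sense of \cite{HW}, is NEXP-hard (Theorem~\ref{t:hard}). The problem therefore has no polynomial time algorithm, with no unproved complexity assumption.

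We settle the conjecture along the way. With probability one, depth-deflation terminates at every zero (Theorem~\ref{t:term}). It can lower the dimension under (H), so the conjecture is false as stated (Example~\ref{e:conj}). Its conclusion does hold at almost every point of a branch, and for polynomial systems the length is singly exponential whenever it holds (Theorem~\ref{t:gen}).

The lower bounds come from one observation: deflation can extract the middle coefficient of a binary form while discarding all the others (Lemma~\ref{l:ext}). Two values of a homogeneous polynomial can thus be recovered from a single evaluation, and recursion does the rest.

For isolated zeros, Leykin, Verschelde and Zhao \cite{LVZ} bound the length by the multiplicity, and Dayton, Li and Zeng \cite{DLZ} bound it by the depth. Lecerf \cite{Lecerf} and Giusti and Yakoubsohn \cite{GY} organize deflation by orders of vanishing. Hauenstein, Mourrain and Szanto \cite{HMS} deflate with a single vector field and no new variables. We use both ideas. For nonisolated zeros, termination of determinantal deflation is due to Hauenstein and Wampler \cite{HW}. Li, Zhang and Ke \cite{LZK} apply depth-deflation to irreducible components and state a related conjecture. We are not aware of an earlier lower bound on the length beyond the singly exponential one given by isolated zeros.

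Our upper bound is a degree count of the kind used for smooth stratifications by Gabrielov and Vorobjov \cite{GV}. Making one copy of a subroutine serve twice is the principle behind the doubly exponential lower bounds of Mayr and Meyer \cite{MM} and of Davenport and Heintz \cite{DH}. The new point is that repeated differentiation at a single zero can achieve this.

\section{Preliminaries}\label{s:pre}

We work over $\C$ and write $\C\{\bu\}$ for the ring of convergent power series in $\bu$. The maximal ideal of a local ring is denoted by $\fm$. The {\em local algebra} of $\bdf$ at a zero $\bx_*$ is
\[ A~=~\C\{\bx-\bx_*\}/(\bdf). \]
Its tangent space $T=(\fm/\fm^2)^*$ is the kernel of $J(\bx_*)$, of dimension $\kappa$.

A {\em minimal presentation} of $A$ is an identification $A=P/I$ with $P=\C\{u_1,\ldots,u_\kappa\}$ and $I\subset\fm^2$. To obtain one, choose $r$ components $\bp=(p_1,\ldots,p_r)$ of $\bdf$ with independent differentials, let $P$ be the local ring of the manifold $H=\{\bp=\bo\}$, and let $I=(\bdf|_H)$. Two minimal presentations differ by an isomorphism of the rings $P$, obtained by lifting the generators $u_i$.

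\begin{lemma}\label{l:semi}
A zero is semiregular if and only if $I=0$ in a minimal presentation of its local algebra.
\end{lemma}

{\em Proof.} Near $\bx_*$ the zero set lies in the $\kappa$-dimensional manifold $H$. It is a $\kappa$-dimensional manifold exactly when it is a neighborhood of $\bx_*$ in $H$, that is, when $\bdf|_H=0$. \qed

In depth-deflation, the new zero is $(\bx_*,\by_*)$, where $\by_*\in T$ solves $R\,\by_*=\be$. At each step $\be\neq\bo$ is fixed first, and $R$ is drawn from a distribution that has a density, conditionally on the earlier steps. The process is {\em restricted} if only the $n$ columns of $R$ belonging to the original variables are drawn in this way and all other columns are zero.

Unless stated otherwise, ``deflation'' means any one of the three processes: determinantal, depth, or restricted depth. {\em Assertions about the two random processes hold with probability one.}

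For a set $\Xi$ of derivations of $P$, let $I+\Xi I$ be the ideal generated by $I$ and all $\xi(g)$ with $\xi\in\Xi$ and $g\in I$. By the Leibniz rule it suffices to let $g$ run over generators of $I$. Each derivation $\xi$ is a vector field, with a value $\xi(\bo)\in T$.

\begin{lemma}[The Deflation Step]\label{l:step}
Let $P/I$ be any minimal presentation of the local algebra at the current zero $\bz_*$ of a deflation process, with $\kappa\ge1$. The next local algebra is its quotient $P/(I+\Xi I)$, where $\Xi$ has the following properties.
\begin{itemize}
\item[\em(i)] For determinantal deflation, $\Xi$ consists of all derivations of $P$.
\item[\em(ii)] For depth-deflation, $\Xi=\{\xi\}$ with $\xi(\bo)=\by_*$. If the presentation sends $\bu$ to $R\,(\bz-\bz_*)$, then $\xi=\sum_i e_i\,\partial/\partial u_i$.
\item[\em(iii)] Given a proper algebraic subset of $T$ determined before the step, some $\xi\in\Xi$ has $\xi(\bo)$ outside it.
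\end{itemize}
\end{lemma}

{\em Proof.} Write the current system as $(\bp,\bg)$, with $\bp$ chosen as above. In local coordinates $(\bp,\bu)$ its Jacobian is block triangular, with diagonal blocks the identity and $\partial\bg/\partial\bu$. So the minors of order $r+1$ generate the same ideal as the entries of $\partial\bg/\partial\bu$. This proves (i) for one minimal presentation, and hence for all.

For (ii), suppose $R$ is invertible on $T$. Then $\bp$ and $\bu=R\,(\bz-\bz_*)$ are local coordinates. The equations $\bp_\bz(\bz)\,\by=\bo$ and $R\,\by=\be$ determine $\by$ as a holomorphic function of $\bz$, namely as the vector field $\xi=\sum_i e_i\,\partial/\partial u_i$. Eliminating $\by$ leaves the equations $\bp$, $\bg$ and $\xi(\bg)$. This proves (ii) for this presentation. An isomorphism to another minimal presentation carries $\xi$ to a derivation with the same value in $T$.

By induction, the current algebra is a quotient of the original one. Thus $T$ projects injectively into the space of the original variables. In both random processes $R\mapsto R|_T$ is therefore a linear map onto the space of $\kappa\times\kappa$ matrices. So $R|_T$ has a density and is invertible with probability one, and $\by_*=(R|_T)^{-1}\be$ has a density on $T$. This proves (iii), which is obvious in case (i). \qed

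\section{Termination theorem}

The {\em order} of a nonzero ideal $I\subset P$ is the largest $m$ with $I\subset\fm^m$.

\begin{theorem}[Termination Theorem]\label{t:term}
Deflation reaches a semiregular zero in finitely many steps from every zero of every holomorphic mapping. More precisely, suppose the current algebra has a minimal presentation $P/I$ with $I\neq0$ of order $m$. Then the nullity stays the same for $m-2$ steps and drops at the following step.
\end{theorem}

{\em Proof.} A derivation lowers orders by at most one. Let $Q\ne0$ be the part of degree $m$ of an element of $I$. The directions $\by$ with $\partial_\by Q=0$ form a proper subspace of $T$. By Lemma~\ref{l:step}(iii), the ideal $I+\Xi I$ has order exactly $m-1$. The presentation remains minimal until the order reaches one, and then the nullity drops. There can be at most $\kappa$ drops, so the process reaches a minimal presentation with $I=0$. Now apply Lemma~\ref{l:semi}. \qed

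We call these $m-1$ steps a {\em phase}. The length of the process is thus the position of the last drop of the nullity.

\begin{theorem}[Deflation That Preserves the Dimension]\label{t:gen}
Let $Z$ be a connected $k$-dimensional manifold that is open in the zero set of a holomorphic mapping $\bdf$.
\begin{itemize}
\item[\em(i)] At almost every $\bx_*\in Z$ the terminal nullity is $k$.
\item[\em(ii)] Let $\bdf$ be polynomial of degree at most $d$, and let $\bx_*\in Z$ be arbitrary. If the terminal nullity is $k$, then the length is less than $\max\{3,d\}^n$.
\end{itemize}
\end{theorem}

{\em Proof.} (i) The terminal algebra is a power series ring and a quotient of the original algebra. So the terminal nullity is at most $k$, and we may assume $k\ge1$. Continue the process formally past termination, and let $\bdf_j$ and $\bz_j$ be the system and the zero after $j$ steps.

We construct connected open sets $B_j$ of full measure in the space of tuples $(\bx_*,R_1,\ldots,R_j)$, on which the first $j$ nullities are constant and $\bz_j$ is holomorphic. Put $B_0=Z$. Outside a proper analytic subset of $B_j$, the Jacobian of $\bdf_j$ at $\bz_j$ has maximal rank and its kernel is a holomorphic vector bundle. Remove that subset and take the product with the space of matrices $R_{j+1}$. Then remove the proper analytic subset where $R_{j+1}$ is not invertible on the kernel. The result is $B_{j+1}$. For determinantal deflation, omit the matrices.

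At a point of $B_j$, varying $\bx_*$ with the matrices fixed gives a $k$-dimensional manifold of zeros of $\bdf_j$ through $\bz_j$. Hence the nullity there is at least $k$. Fubini's theorem gives (i).

(ii) Choose polynomials $h_1,\ldots,h_{n-k}$ that vanish on all zeros of $\bdf$ and have independent differentials at $\bx_*$. By Koll\'ar's Nullstellensatz \cite{Kollar}, $h_i^D\in(\bdf)$ for $D=\max\{3,d\}^n$.

Suppose $h\in\fm\setminus\fm^2$ and $h^a=0$ in the current algebra. Lift $h$ to $P$. By Lemma~\ref{l:step}(iii) some $\xi(h)$ is a unit, so $h^{a-1}=0$ in the next algebra. Membership in $\fm^2$ persists in quotients. Therefore, if the process runs for $D-1$ steps, all $h_i$ then lie in $\fm^2$ and the nullity is at most $k$. If the zero were still not semiregular, Theorem~\ref{t:term} would give a further drop, to a value below $k$. \qed

\section{Deflation extracts a coefficient}

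The proof just given shows that an equation $t^{L+1}=0$ acts as a clock. It permits $L$ differentiations in $t$ and then sets $t=0$. Two clocks with different deadlines single out one coefficient of a binary form.

Let $L\ge1$ and let
\[ \bF(\bx,t,\sigma)~=~\sum_{j=0}^{2L}\bc_j(\bx)\,t^j\sigma^{2L-j} \]
be a vector of forms of degree $2L$ in $(t,\sigma)$, whose coefficients are polynomials in $\bx$. Consider the system
\begin{equation}\label{clock}
(\bx,t,s)~\longmapsto~\big(\,t^{L+1},~~s^{3L+1},~~\bF(\bx,t,s^2)\,\big).
\end{equation}
Its zero set is the linear space $\{t=s=0\}$, on which the Jacobian vanishes. So (H) holds at every zero.

\begin{lemma}[Extraction Lemma]\label{l:ext}
Assume $\bc_L(\bx_*)=\bo$. Suppose that at some stage of a deflation process the local algebra is isomorphic to that of {\em(\ref{clock})} at $(\bx_*,0,0)$. Then the process runs for at least $3L$ further steps. After exactly $3L$ of them, the local algebra is the quotient
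\[ \C\{\bx-\bx_*,t,s\}/(t,s,\bc_L)~=~\C\{\bx-\bx_*\}/(\bc_L). \]
\end{lemma}

{\em Proof.} Let $P=\C\{\bx-\bx_*,t,s\}$, let $\fc$ be the ideal generated by the components of $\bc_L$, and put
\[ M_i~=~(t^{L+1-i})+(t,s)^{3L+1-i}\qquad\mbox{for } 0\le i\le L . \]
Every derivation maps $M_i$ into $M_{i+1}$. We claim that the algebra after $i\le L$ steps is $P/I_i$, where
\begin{equation}\label{inv}
t^{L+1-i},\ s^{3L+1-i}\in I_i
\qquad\mbox{and}\qquad
I_i+M_i~=~M_i+t^{L-i}s^{2L}\,\fc .
\end{equation}
The term $\bc_j\,t^js^{4L-2j}$ is divisible by $t^{L+1}$ if $j>L$. It has degree $4L-j>3L$ in $(t,s)$ if $j<L$. This gives (\ref{inv}) for $i=0$.

Assume (\ref{inv}) for some $i<L$. Then $0\ne I_i\subset\fm^2$, so the presentation is minimal and the next ideal is $I_{i+1}=I_i+\Xi I_i$. By Lemma~\ref{l:step}(iii) there is a $\xi_0\in\Xi$ such that $\xi_0(t)$ and $\xi_0(s)$ are units. Applying $\xi_0$ to the two powers gives the first part of (\ref{inv}) for $i+1$.

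For the second part, note that $I_i\subset M_{i+1}$. Every $g\in I_i$ is congruent modulo $M_i$ to $t^{L-i}s^{2L}\gamma$ for some $\gamma\in\fc$, and every $\gamma\in\fc$ occurs in this way. Since $t^{L-i}\in M_{i+1}$, every derivation $\xi$ satisfies
\[ \xi(g)~\equiv~(L-i)\,\xi(t)\,t^{L-i-1}s^{2L}\gamma \pmod{M_{i+1}} . \]
This gives one inclusion, and taking $\xi=\xi_0$ gives the other. The claim follows.

For $i=L$ we have $t,\,s^{2L+1}\in I_L$. By (\ref{inv}) the algebra is now
\[ \C\{\bx-\bx_*,s\}\,\big/\,\big((s^{a+1})+s^a\fc\big)\qquad\mbox{with } a=2L . \]
For $a\ge1$ this ideal is nonzero and lies in $\fm^2$, because $\fc\subset\fm$. For $\gamma\in\fc$ we have
\[ \xi(s^{a+1})=(a+1)\,\xi(s)\,s^a,\qquad
\xi(s^a\gamma)=a\,\xi(s)\,s^{a-1}\gamma+s^a\xi(\gamma), \]
and some $\xi\in\Xi$ makes $\xi(s)$ a unit. So each step replaces $a$ with $a-1$. After $2L$ such steps the ideal is $(s)+\fc$. \qed

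\begin{example}[A counterexample to the conjecture]\label{e:conj}\em
The zero set of $\bdf(x,t,s)=(t^2,\,s^4,\,x\,t\,s^2)$ is the $x$-axis, and the nullity equals 3 all along it. Apply Lemma~\ref{l:ext} at the origin with $L=1$ and $\bc_L=x$. The nullities are $3,2,2,0$. The first semiregular zero that depth-deflation reaches has dimension 0, whereas the conjecture in \cite[\S9]{Zeng} predicts dimension 1.
\end{example}

\begin{example}[Two powers from one]\label{e:two}\em
Let $N\ge2$ and $V=(t\,x+s^2w)^N$. Consider
\[ \big(\,t^{N+1},~~s^{3N+1},~~t^Ns^{2N}w-s^{2N}V,~~t^NV\,\big) \]
at the origin. The middle coefficients are $w-x^N$ and $w^N$, and both powers come from the single power $V$. After $3N$ steps the algebra is $\C\{x\}/(x^{N^2})$, so the length is $3N+N^2-1$.
\end{example}

\section{Lower bound theorem}

We now apply the device of Example~\ref{e:two} recursively. We say that a system $\bdf$ {\em deflates to} a system $\bg$, at given zeros, if every deflation process that arrives at the local algebra of $\bdf$ later arrives at that of $\bg$. This relation is transitive. In all our constructions the variables of $\bg$ are among those of $\bdf$, and the identifications of algebras preserve them.

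Let $\Phi:\C^q\to\C^q$ be a mapping whose components are forms of degree $d\ge2$ with integer coefficients, the first component being $u_1^d$. Let $\Phi_j$ be the $2^j$-fold composition of $\Phi$. Then $\Phi_{j+1}=\Phi_j\circ\Phi_j$. The mapping $\Phi_j$ is homogeneous of degree $N_j=d^{2^j}$, and its first component is $u_1^{N_j}$.

A {\em program of level $j$} is a straight-line program that uses the operations $+,-,\times$, integer constants, and calls to $\Phi_j$. Its {\em size} is the total number of its variables, arithmetic operations and outputs.

\begin{lemma}[Halving the Calls]\label{l:half}
Let $\bg$ be computed by a program of level $j$ with $2p$ calls, and let $\bg(\bx_*)=\bo$. Then there is a system of the form {\em(\ref{clock})}, computed by a program of level $j$ with $p+2$ calls, that deflates to $\bg$ at $\bx_*$.
\end{lemma}

{\em Proof.} Replace the result of the $i$-th call with a vector $\bw_i$ of $q$ new variables. The argument of that call becomes a polynomial vector $\ba_i(\bx,\bw_1,\ldots,\bw_{i-1})$, and the output becomes $\hat\bg(\bx,\bw)$. Both are computed without calls. Let $\bw_*$ consist of the results of the calls at $\bx_*$. By successive elimination of the $\bw_i$, the system
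\begin{equation}\label{graph}
\bw_i-\Phi_j(\ba_i)\quad(1\le i\le2p),\qquad\hat\bg(\bx,\bw)
\end{equation}
has the same local algebra at $(\bx_*,\bw_*)$ as $\bg$ has at $\bx_*$.

Let $N=N_j$. With new variables $t$ and $s$, put
\[ \mu=t^Ns^{2N},\qquad V_i=\Phi_j(t\,\ba_i+s^2\,\ba_{p+i})\quad(1\le i\le p). \]
The new system is $(E,\ \mu\,\hat\bg)$, where $E$ is the block of equations
\begin{equation}\label{block}
t^{N+1},\qquad s^{3N+1},\qquad
\mu\,\bw_i-s^{2N}V_i,\qquad \mu\,\bw_{p+i}-t^NV_i\qquad(1\le i\le p).
\end{equation}
It has the form (\ref{clock}) with $L=N$. In $\Phi_j(t\,\ba_i+\sigma\,\ba_{p+i})$ the coefficient of $t^N$ is $\Phi_j(\ba_i)$, and the coefficient of $\sigma^N$ is $\Phi_j(\ba_{p+i})$. So the middle coefficients are exactly (\ref{graph}), and Lemma~\ref{l:ext} applies at $(\bx_*,\bw_*,0,0)$.

The $V_i$ take $p$ calls. The powers $t^N$ and $s^N$ take two more, with arguments $(t,0,\ldots,0)$ and $(s,0,\ldots,0)$. \qed

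\begin{theorem}[Simulation Theorem]\label{t:sim}
Let $\bg$ be computed by a program of level $\ell\ge1$ and size $S$ with at most six calls, and let $\bg(\bx_*)=\bo$. Then there is a system $\bdf$ of degree at most $d$ with integer coefficients, in at most $S+160\,q\,\ell$ variables, with a zero at which {\em(H)} holds and at which $\bdf$ deflates to $\bg$.
\end{theorem}

{\em Proof.} Add unused calls with argument $\bo$ until there are six. A program of level $j+1$ with 6 calls is a program of level $j$ with 12 calls. Two applications of Lemma~\ref{l:half} reduce the number of calls from 12 to 8, and then to 6. After $h=2\ell$ applications we have a system of the form (\ref{clock}) that deflates to $\bg$ and is computed with six calls to $\Phi$ itself.

We count its variables and operations. Let $E_0$ be the output of the original program and $E_i$ the block (\ref{block}) of the $i$-th application, with multiplier $\mu_i$. Later applications only replace results of calls with variables and multiply all outputs by a common factor. So the final system is
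\[ \big(E_h,~~\mu_hE_{h-1},~~\mu_h\mu_{h-1}E_{h-2},~\ldots,~~\mu_h\cdots\mu_1E_0\big). \]
Compute the products $\mu_h\cdots\mu_i$ successively, and multiply each output once by the appropriate product. An application of Lemma~\ref{l:half} then contributes
\begin{itemize}
\item $2pq+2$ variables;
\item $9pq+6$ operations to form the arguments of the $V_i$, the block $E$ and $\mu$;
\item at most $2pq+3$ operations for the final multiplications.
\end{itemize}
The two applications at one level have $p=6$ and $p=4$, so together they contribute at most $130q+22\le152q$.

Finally, introduce a variable for the result of each arithmetic operation and for each component of the six remaining calls. Let $\bdf$ consist of the defining equations of these variables, together with the outputs. It has degree at most $d$ and at most $S+152q\ell+6q$ variables. Its zero set is the graph of a polynomial mapping over the zero set of a system (\ref{clock}), and the local algebras at corresponding zeros are isomorphic. Hence (H) holds and $\bdf$ deflates to $\bg$. \qed

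\begin{theorem}[Lower Bound Theorem]\label{t:low}
For all $d\ge2$ and $n\ge200$ there is a system of degree at most $d$ in $n$ variables, with integer coefficients, such that {\em(H)} holds at the origin and deflation at the origin has length at least $d^{\,2^{\lfloor n/200\rfloor}}$.
\end{theorem}

{\em Proof.} Take $q=1$, $\Phi(u)=u^d$, $\ell=\lfloor n/200\rfloor$ and $N=d^{2^\ell}$. The polynomial $x^N$ is computed by a program of level $\ell$ and size 2 with one call. Theorem~\ref{t:sim} gives a system in at most $n$ variables that deflates to $x^N$ at the origin, in a positive number of steps. By Theorem~\ref{t:term}, the algebra $\C\{x\}/(x^N)$ requires $N-1$ further steps. If fewer than $n$ variables were used, add the missing ones together with equations setting them to zero. \qed

\begin{remark}[On the terminal branch]\em
Start instead from $\bg=x_2-x_1^N$. The process then ends on a smooth curve that projects onto a piece of $x_2=x_1^N$. For determinantal deflation, the Zariski closure of this curve is the isosingular set of the origin \cite{HW}. Isosingular sets can therefore have degree at least $d^{2^{\lfloor n/200\rfloor}}$. Combining many steps into one step of higher order does not change this.
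\end{remark}

\section{Upper bound theorem}

\begin{theorem}[Upper Bound Theorem]\label{t:up}
Let $\bdf$ be a polynomial system of degree at most $d$ in $n$ variables, where $d\ge2$, and let $\bx_*$ be a zero of nullity $\kappa\ge1$. The lengths of determinantal deflation and of restricted depth-deflation at $\bx_*$ are at most
\[ \big(2\,d^{\,n-\kappa+1}\big)^{5^{\kappa-1}}~\le~d^{\,5^n}. \]
\end{theorem}

{\em Proof.} At the start of each phase we describe the algebra as $\C\{\bx-\bx_*\}/(G)$, where $G$ is a finite set of polynomials of degree at most $\delta$ in the original variables. We also keep members $\bp=(p_1,\ldots,p_r)$ of $G$ with independent differentials at $\bx_*$, where $n-r$ is the current nullity. Let $B$ be the product of their degrees, and put $M=2B\delta$. Initially $G$ consists of the components of $\bdf$, and $M\le M_0:=2d^{\,n-\kappa+1}$.

{\em The length of a phase.} Let $H=\{\bp=\bo\}$, and let $g\in G$ have the smallest order $m$ on $H$. A general affine subspace of codimension $n-r-1$ through $\bx_*$ cuts $H$ in a smooth curve on which $g$ vanishes to order $m$. Thus $\bx_*$ is an isolated zero of multiplicity $m$ of the square system formed by $\bp$, $g$ and these linear equations. B\'ezout's inequality \cite[\S12.3]{Fulton} gives $m\le B\delta$. By Theorem~\ref{t:term}, the phase has fewer than $B\delta=M/2$ steps.

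{\em The growth of degrees.} The local ring of $H$ gives a minimal presentation throughout the phase. In a restricted step, regard $R$ as a matrix with $n$ columns. Then $\bu=R\,(\bx-\bx_*)$ is a coordinate system on $H$. By Lemma~\ref{l:step}(ii), the derivation of the step is the vector field on $H$ determined by
\[ \bp_\bx(\bx)\,\xi=\bo,\qquad R\,\xi=\be . \]
Multiplying $\xi$ by a unit does not change $I+\Xi I$. By Cramer's rule we may thus replace $\xi$ with a polynomial vector field tangent to $H$, of degree at most $\sum_i(\deg p_i-1)\le B$. For a determinantal step, fix any $R$ invertible on $T$ and use the $n-r$ fields obtained as $\be$ runs over a basis.

In either case, one step appends to $G$ the derivatives of its members along these fields, and raises the degrees by at most $B$. At the end of the phase the degrees are at most
\[ \delta'~=~\delta+B^2\delta~\le~M^2 . \]
If the nullity has dropped by $\rho\ge1$, extend $\bp$ by $\rho$ members of the new set $G$. The new value of $M$ satisfies
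\[ M'~\le~2B\,(\delta')^{\rho+1}~\le~M^{2\rho+3}~\le~M^{5^\rho}. \]

Consequently a phase that starts at nullity $\kappa-i$ has $M\le M_0^{5^i}$. The total length is at most
\[ \tfrac12\sum_{i=0}^{\kappa-1}M_0^{5^i}~\le~M_0^{5^{\kappa-1}}. \]
The second inequality of the theorem follows from $M_0\le d^{\,n-\kappa+2}$ and $n-\kappa+2\le5^{\,n-\kappa+1}$. \qed

A zero of nullity 0 needs no deflation, so Theorems~\ref{t:low} and~\ref{t:up} prove (\ref{main}). The upper bound is singly exponential when the nullity is fixed.

\section{A note on predicting the outcome}

A long process might still have an outcome that is easy to find by other means. The Simulation Theorem rules this out.

We use the following {\em square tiling problem}. The input is an integer $\ell\ge1$ in unary and a finite set $\mathcal T$ of unit square tiles. Each tile $z$ has four edge colors $z^{\rm W},z^{\rm S},z^{\rm E},z^{\rm N}$ in $\{0,\ldots,K-1\}$. The question is whether translated copies of the tiles can fill a square of side $W=2^\ell$, with equal colors on shared edges and color 0 on the outer boundary. This problem is NEXP-complete, by the standard encoding of an accepting computation as the rows of a framed rectangle \cite{Furer,vEB}. After renaming colors we may assume $2\le K\le4|\mathcal T|+2$.

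\begin{theorem}[Hardness Theorem]\label{t:hard}
Given a system of degree at most two with integer coefficients and a zero $\bx_*\in\{0,1\}^n$, deciding whether the terminal nullity of determinantal deflation is zero is NEXP-hard under polynomial time many-one reductions. This remains true for instances that satisfy {\em(H)} and on which all three deflation processes have the same terminal nullity, equal to $0$ or $1$.
\end{theorem}

{\em Proof.} We express the number of tilings as a middle coefficient, using the familiar encoding of constraints as digits of a subset sum. Put $B=K^2$ and $D=K^3$. For a tile $z$, put
\[ \alpha(z)=z^{\rm W}+K\,z^{\rm S}-K^2z^{\rm E},\qquad \beta(z)=-K\,z^{\rm N}. \]
Both numbers have absolute value at most $D$.

{\em A mapping to iterate.} The variables are $b_1,\ldots,b_\ell$, $t_1,t_2,t_3$, $s_1,s_2,s_3$ and $y_0,y_1,y_2$. Let $\varepsilon=b_1\cdots b_\ell$. Let $\chi_z=1$ if $z^{\rm E}=0$, and $\chi_z=1-\varepsilon$ otherwise. Put
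\[ Q~=~\sum_{z\in\mathcal T}\chi_z\;
t_1^{D+\alpha(z)}\,s_1^{2(D-\alpha(z))}\;
t_2^{D+\beta(z)}\,s_2^{2(D-\beta(z))}. \]
Let $\Psi$ be the polynomial mapping given by the simultaneous assignments
\begin{align*}
b_i&\leftarrow b_i+(1-2b_i)\,b_1\cdots b_{i-1} &&(1\le i\le\ell),\\
v&\leftarrow v^B &&(v=t_1,t_2,s_1,s_2),\\
v&\leftarrow \varepsilon\,v^B+(1-\varepsilon)\,v &&(v=t_3,s_3),\\
(y_0,y_1,y_2)&\leftarrow\big(y_0\,Q,~~y_1(t_1t_2)^D,~~y_2(s_1s_2)^D\big).
\end{align*}
Started at zero, the $b_i$ form a binary counter modulo $W$. In iteration $p=0,1,2,\ldots$ we thus have $\varepsilon=1$ if $p\equiv-1\pmod W$, and $\varepsilon=0$ otherwise.

Iterate $\Psi$ exactly $W^2$ times, starting from $t_3=t$ and $s_3=s$ with all other variables zero. This computes $t^{B^W}$ and $s^{B^W}$. Then iterate it $W^2$ times again, starting from
\[ (t_1,s_1,t_2,s_2)=\big(t,\,s,\,t^{B^W},\,s^{B^W}\big),\qquad y_0=y_1=y_2=1, \]
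with all other variables zero. With $L=D\sum_{p=0}^{W^2-1}(B^p+B^{p+W})$, the results are
\[ y_1=t^L,\qquad y_2=s^L,\qquad y_0=\sum t^{L+\nu}\,s^{2(L-\nu)} . \]
The last sum runs over all sequences of tiles $z_0,\ldots,z_{W^2-1}$ such that $z_p^{\rm E}=0$ whenever $p\equiv-1\pmod W$. The exponent attached to a sequence is
\begin{align*}
\nu&=\sum_p\big(\alpha(z_p)B^p+\beta(z_p)B^{p+W}\big)\\
&=\sum_{p\ge0}\Big(\big(z_p^{\rm W}-z_{p-1}^{\rm E}\big)K^{2p}
+\big(z_p^{\rm S}-z_{p-W}^{\rm N}\big)K^{2p+1}\Big),
\end{align*}
where a color with an index out of range is read as 0.

Each difference has absolute value less than $K$, so $\nu=0$ if and only if all the differences vanish. Place $z_{i+Wj}$ in column $i$ and row $j$. The vanishing of the differences, together with the condition on $z_p^{\rm E}$, says exactly that this is a valid tiling. Hence the middle coefficient of $y_0$ is the number $\tau$ of tilings.

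By Lemma~\ref{l:ext}, the system
\[ \bg(x,t,s)~=~\big(t\,y_1,~~s\,y_2^3,~~x\,y_0\big) \]
deflates at the origin to the algebra $\C\{x\}/(\tau x)$. Its terminal nullity is 0 if a tiling exists, and 1 otherwise.

{\em The reduction.} The degree $d$ of $\Psi$ and its number of monomials are polynomial in the input size. Let
\[ \Phi(u,\mathbf v)=\big(u^d,~u^d\,\Psi(\mathbf v/u)\big). \]
Then $\Phi_{2\ell}(1,\mathbf v)$ consists of 1 followed by the $W^2$-fold iterate of $\Psi$ at $\mathbf v$. So $\bg$ is computed by a program of level $2\ell$ with two calls. Apply the construction of Theorem~\ref{t:sim}, but expand the last six calls to $\Phi$ into arithmetic operations, monomial by monomial. In polynomial time this gives a system of degree at most two that satisfies (H) and deflates to $\bg$.

It remains to write down its zero. At $x=t=s=0$, the two calls split into four calls to $\Phi_{2\ell-1}$. Each returns $(1,0,\ldots,0)$, because $W^2/2$ is a positive multiple of $W$. All unused calls, and all calls created later, have argument $\bo$ and result $\bo$. Every arithmetic operation also has result 0 at this point. So the zero is an explicit vector with entries 0 and 1. \qed

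By the time hierarchy theorems, this decision problem is not in NP. Moreover, there is a $c>0$ such that every deterministic algorithm for it takes time at least $2^{S^c}$ on some input of size $S$, for infinitely many $S$.

\section{Conclusion}

Deflation terminates at nonisolated zeros, with probability one in the random versions. For polynomial systems its length is singly exponential whenever it preserves the dimension, as it does at almost every point of a branch. At exceptional points the length can be doubly exponential, and neither smoothness of the zero set nor constant rank of the Jacobian excludes such points. The order $d^{2^{\Theta(n)}}$ is exact for determinantal and restricted depth-deflation, and predicting the terminal nullity is NEXP-hard. We have not optimized the constants 200 and 5. Whether a doubly exponential upper bound also holds for unrestricted random matrices remains open.

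\begin{thebibliography}{99}\small
\bibitem{Boardman} J. M. Boardman, {\em Singularities of differentiable maps}, Publ. Math. IH\'ES 33 (1967), 21--57.
\bibitem{DH} J. H. Davenport and J. Heintz, {\em Real quantifier elimination is doubly exponential}, J. Symbolic Comput. 5 (1988), 29--35.
\bibitem{DLZ} B. H. Dayton, T.-Y. Li and Z. Zeng, {\em Multiple zeros of nonlinear systems}, Math. Comp. 80 (2011), 2143--2168.
\bibitem{vEB} P. van Emde Boas, {\em The convenience of tilings}, in Complexity, Logic, and Recursion Theory, Marcel Dekker, 1997, 331--363.
\bibitem{Fulton} W. Fulton, {\em Intersection Theory}, 2nd ed., Springer, 1998.
\bibitem{Furer} M. F\"urer, {\em The computational complexity of the unconstrained limited domino problem}, in Logic and Machines, Lecture Notes in Comput. Sci. 171, Springer, 1984, 312--319.
\bibitem{GV} A. Gabrielov and N. Vorobjov, {\em Complexity of stratifications of semi-Pfaffian sets}, Discrete Comput. Geom. 14 (1995), 71--91.
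\bibitem{GY} M. Giusti and J.-C. Yakoubsohn, {\em Approximation num\'erique de racines isol\'ees multiples de syst\`emes analytiques}, arXiv:1809.05446.
\bibitem{HMS} J. D. Hauenstein, B. Mourrain and A. Szanto, {\em On deflation and multiplicity structure}, J. Symbolic Comput. 83 (2017), 228--253.
\bibitem{HW} J. D. Hauenstein and C. W. Wampler, {\em Isosingular sets and deflation}, Found. Comput. Math. 13 (2013), 371--403.
\bibitem{Kollar} J. Koll\'ar, {\em Sharp effective Nullstellensatz}, J. Amer. Math. Soc. 1 (1988), 963--975.
\bibitem{Lecerf} G. Lecerf, {\em Quadratic Newton iteration for systems with multiplicity}, Found. Comput. Math. 2 (2002), 247--293.
\bibitem{LVZ} A. Leykin, J. Verschelde and A. Zhao, {\em Newton's method with deflation for isolated singularities of polynomial systems}, Theoret. Comput. Sci. 359 (2006), 111--122.
\bibitem{LZK} X. Li, L. Zhang and Y. Ke, {\em Deflation conjecture and local dimensions of Brent equations}, arXiv:2310.11686.
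\bibitem{Mather} J. N. Mather, {\em On Thom--Boardman singularities}, in Dynamical Systems, Academic Press, 1973, 233--248.
\bibitem{MM} E. W. Mayr and A. R. Meyer, {\em The complexity of the word problems for commutative semigroups and polynomial ideals}, Adv. Math. 46 (1982), 305--329.
\bibitem{Zeng} Z. Zeng, {\em A Newton's iteration converges quadratically to nonisolated solutions too}, arXiv:2101.09180.
\end{thebibliography}

\end{document}
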